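# On the Failure of Convergence of the Subspace Constrained Mean Shift with Nearest Output Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace constrained mean shift (SCMS) estimates a principal curve by moving each data point along a projection of its mean shift vector. Aliyari Ghassabeh, Linder and Takahara proposed a variation in which the projection is computed from the $\kappa$ nearest outputs of the current iteration. They proved that the density values converge and that the steps tend to zero. We show that, for this variation, their results cannot be strengthened to convergence of the outputs. For the Gaussian kernel and every $\kappa\ge3$, we construct a finite planar data set on which some outputs, started at the data points, circle a closed curve forever. The construction works for every smooth, positive, decreasing kernel profile with positive second derivative, and no tie ever occurs in the updates of these outputs. Their $j$th steps can be given order $j^{-\alpha}$ for any $1/2<\alpha\le1$. Hence the exponent in the bound $o(\epsilon^{-2})$ on the number of iterations at stopping threshold $\epsilon$ is best possible for this variation.

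*Keywords:* Subspace constrained mean shift, principal curves, nearest neighbors, local covariance, nonconvergence, stopping criteria.

## 1. Introduction

Principal curves, introduced by Hastie and Stuetzle [1], summarize data that are concentrated near a one-dimensional set. Ozertem and Erdogmus [2] defined them as ridges of a probability density and proposed the subspace constrained mean shift (SCMS) algorithm to compute them. It follows the mean shift (MS) algorithm [3], except that each step is projected onto a subspace obtained from the Hessian of the logarithm of a kernel density estimate.

Aliyari Ghassabeh, Linder and Takahara [4] proved that along an SCMS sequence the density values increase to a limit, while the steps and the projected gradients tend to zero. Their argument allows arbitrary orthogonal projections, and they used this freedom to propose three variations of the algorithm. The third, which draws on Wang and Carreira-Perpiñán [5], takes the projection from the covariance matrix of the $\kappa$ nearest *outputs*. It was the fastest method in their experiments. Convergence of the output sequence was left open for the algorithm and for its variations.

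For the MS algorithm, Yamasaki and Tanaka [6], [7] have since proved convergence and finite path length for a class of kernels that includes the Gaussian. For SCMS with Hessian-based projections, Zhang and Chen [8] and Qiao [9] proved linear convergence near a ridge under regularity conditions. Qiao and Polonik [10] showed that parts of the ridge can be missed, which concerns the location of the limits rather than their existence. These results do not cover the nearest output variation, in which the sequences interact.

The closest negative results known to us concern other dynamics. Gradient descent on a smooth function need not converge (see, e.g., [11]). Dinh, Kurdyka and Orro [12] showed that the flow of the sub-Riemannian gradient of a polynomial can accumulate on a closed curve. In such examples the function or the field of subspaces is chosen for the purpose. In our setting the data determine the function, the subspaces and the starting points.

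We show that the nearest output algorithm for curves can fail to converge. This happens in the plane, for every $\kappa\ge3$, and for the Gaussian kernel as well as every other kernel satisfying condition (K) below. The examples also show that the exponent in the iteration bound implied by [4] cannot be lowered for this algorithm. The data sets are specially constructed. We make no claim about typical data or about the other versions of SCMS.

## 2. The Nearest Output Algorithm

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^D$ be the data and $h>0$ the bandwidth. We assume the following of the kernel profile.

**(K)** The profile $k$ is infinitely differentiable on $[0,\infty)$, with $k>0$, $k'<0$ and $k''>0$, and $k(\|\boldsymbol y\|^2)$ is integrable.

The Gaussian profile $k(t)=e^{-t}$ satisfies (K). With $c$ a normalizing constant, put
$$
\hat f(\boldsymbol y)=\frac{c}{nh^D}\sum_{i=1}^n k\Big(\Big\|\frac{\boldsymbol y-\boldsymbol x_i}{h}\Big\|^2\Big),\qquad
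G(\boldsymbol y)=-\frac{2c}{nh^{D+2}}\sum_{i=1}^n k'\Big(\Big\|\frac{\boldsymbol y-\boldsymbol x_i}{h}\Big\|^2\Big).
$$
The mean shift vector is $\boldsymbol m=\nabla\hat f/G$. By the *axis* of a finite set of points we mean an eigendirection for the largest eigenvalue of its covariance matrix. For curves, variation (iii) in Section 5 of [4] is as follows.

1. Set $j=1$ and $\boldsymbol y_1^{(i)}=\boldsymbol x_i$ for all $i$.
2. For each $i$, find the $\kappa$ outputs among $\boldsymbol y_j^{(1)},\dots,\boldsymbol y_j^{(n)}$ nearest to $\boldsymbol y_j^{(i)}$. This *neighborhood* includes $\boldsymbol y_j^{(i)}$.
3. Let the columns of $\boldsymbol V_j^{(i)}$ be an orthonormal basis of the orthogonal complement of the axis of this neighborhood.
4. For all $i$, set $\boldsymbol y_{j+1}^{(i)}=\boldsymbol y_j^{(i)}+\boldsymbol V_j^{(i)}\boldsymbol V_j^{(i)T}\boldsymbol m(\boldsymbol y_j^{(i)})$. Increase $j$ by one and return to step 2.

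We omit the superscript when discussing a single output. The stopping criteria analyzed in [4] are $\|\boldsymbol y_{j+1}-\boldsymbol y_j\|<\epsilon$ and $\|\boldsymbol V_j^T\nabla\hat f(\boldsymbol y_j)\|<\epsilon$. They are related by
$$
\|\boldsymbol V_j^T\nabla\hat f(\boldsymbol y_j)\|=G(\boldsymbol y_j)\|\boldsymbol y_{j+1}-\boldsymbol y_j\|. \tag{1}
$$
Inequality (10) of [4] states that if $\boldsymbol y'-\boldsymbol y$ is any orthogonal projection of $\boldsymbol m(\boldsymbol y)$, then
$$
\hat f(\boldsymbol y')-\hat f(\boldsymbol y)\ge\tfrac12G(\boldsymbol y)\|\boldsymbol y'-\boldsymbol y\|^2. \tag{2}
$$
The following bound is implicit in that paper.

**Proposition 1.** *Assume (K). For a fixed data set, each output meets either stopping criterion within $o(\epsilon^{-2})$ iterations as $\epsilon\to0$.*

*Proof.* By (2) the output stays in a compact superlevel set of $\hat f$, where $G$ lies between two positive constants. Thus (2) gives $\sum_j\|\boldsymbol y_{j+1}-\boldsymbol y_j\|^2<\infty$. If the first step shorter than $\epsilon$ has index $J$, then $(J/2-1)\epsilon^2\le\sum_{j\ge J/2}\|\boldsymbol y_{j+1}-\boldsymbol y_j\|^2$. As $\epsilon\to0$, either $J$ stays bounded or the right side tends to zero. The other criterion follows from (1). □

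## 3. Failure of Convergence

We write $a_j\asymp b_j$ if $a_j/b_j$ lies between two positive constants. Our main result is proved in the Appendix.

**Proposition 2.** *Assume (K), and let $D\ge2$, $h>0$, $\kappa\ge3$ and $1/2<\alpha\le1$. For every sufficiently large $n$ there are $n$ distinct data points in a plane of $\mathbb R^D$, and a smooth simple closed curve $\Gamma$ in that plane on which $\nabla\hat f\ne\boldsymbol0$, with the following property. However ties are resolved in the nearest output algorithm, each of the first $10\kappa+6$ output sequences satisfies:*

(i) *The set of limit points of $\{\boldsymbol y_j\}$ is $\Gamma$.*

(ii) *$\|\boldsymbol y_{j+1}-\boldsymbol y_j\|\asymp j^{-\alpha}$ and $\|\boldsymbol V_j^T\nabla\hat f(\boldsymbol y_j)\|\asymp j^{-\alpha}$.*

(iii) *At every iteration, $\boldsymbol y_j$ differs from all other outputs, and its neighborhood and the axis of that neighborhood are unique.*

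**Remarks.**

(a) By (ii), these outputs need order $\epsilon^{-1/\alpha}$ iterations to meet either stopping criterion, on a data set that does not depend on $\epsilon$. The exponent 2 in Proposition 1 is therefore sharp. Since $\nabla\hat f\neq\boldsymbol 0$ on $\Gamma$, the lower bound also applies to the criterion of [2], which divides the projected gradient by $\|\nabla\hat f\|$.

(b) By (iii), the failure does not come from a choice among equidistant neighbors or among eigenvectors. With the Gaussian kernel, every MS sequence on the same data converges and has finite length [7].

(c) The nonconvergent outputs, which we call *travelers*, form two short columns nearly parallel to the gradient. The columns advance side by side and exchange points at every iteration. Some exchanges shrink the columns, and others reduce their common speed.

The next two sections construct the exchanges. The Appendix corrects the resulting approximate motion to an exact one, following the general plan of shadowing arguments in dynamical systems (see, e.g., [13]).

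## 4. Columns and Moves

A *column* is a vector $\eta=(\eta_{-6},\dots,\eta_6)$ with increasing entries and $\eta_0=0$. We call $\eta_i$ the height of *site* $i$. The five sites divisible by 3 are *heavy* and carry $\kappa-1$ points each. The other eight are *light* and carry one point each.

The heavy sites divide the column into four *cells*. We specify a column by its twelve gaps, listed from the bottom:
$$
(a_1,b_1,c_1\mid a_2,b_2,c_2\mid a_3,b_3,c_3\mid a_4,b_4,c_4).
$$
Let $B_q(\eta)=a_q-c_q$, regarded as a linear functional on $\mathbb R^{13}$.

**Definition 1.** *A column is admissible with core $q\in\{1,2,3,4\}$ if*
$$
|a_p-c_p|<b_p<\min(a_p,c_p)\qquad(1\le p\le4), \tag{3}
$$
$$
c_p>a_{p+1}\quad(1\le p<q),\qquad c_p<a_{p+1}\quad(q\le p\le3). \tag{4}
$$
*It is balanced if also $B_q(\eta)=0$. A split for core $q$ is a vector $\chi\in\{0,1\}^{13}$ with $\chi_0=0$ that equals $(0,1,1,0)$ on the four sites of cell $q$.*

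By (3), the neighborhood of a light site consists of the two light points of its cell and $\kappa-2$ points of the adjacent heavy site. By (4), the neighborhood of a heavy site consists of its own points and the adjacent light point on the side facing the core.

Now bend the column into a planar polygonal path whose segments have lengths proportional to the gaps and angles $\theta+\varphi_1,\dots,\theta+\varphi_{12}$. For small $\varphi$ the neighborhoods are unchanged. The axis at site $i$ has angle
$$
\theta+(A(\eta)\varphi)_i+O(\|\varphi\|^2), \tag{5}
$$
where $A(\eta)$ is a $13\times12$ matrix. Indeed, the largest eigenvalue is simple at $\varphi=0$. To first order, the axis turns by the least squares slope of the transverse coordinate against the longitudinal one.

At a heavy site, $(A\varphi)_i$ is the entry of $\varphi$ for the segment joining it to its light neighbor. At a light site, let $a$ be the gap to the adjacent heavy site and $b$ the middle gap of the cell, with corresponding entries $\varphi_{\rm out}$ and $\varphi_{\rm mid}$. Summing over pairs of points gives these entries the weights $(\kappa-2)a(2a+b)$ and $b((\kappa-2)a+(\kappa-1)b)$. Thus
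$$
(A\varphi)_i=\frac{R(a/b)\varphi_{\rm out}+\varphi_{\rm mid}}{R(a/b)+1},\qquad
R(r)=\frac{(\kappa-2)r(2r+1)}{(\kappa-2)r+\kappa-1}.
$$
Since $\kappa\ge3$, we have $R'>0$ on $(0,\infty)$.

There are thirteen axes and only twelve segment angles. The next lemma shows that $B_q$ supplies the missing degree of freedom. Let $i^*$ denote the upper light site of the core.

**Lemma 1.** *Let $\eta$ be admissible with core $q$, let $\chi$ be a split for $q$, and let $e\in\mathbb R^{13}$ satisfy $e_{i^*}=B_q(\eta)$. There is a unique $\zeta\in\mathbb R^{12}$ with $(A(\eta)\zeta-\chi)_i=e_i$ for all $i\ne i^*$. Moreover,*
$$
A(\eta)\zeta-\chi=T(\eta)e,
$$
*where $T(\eta)$ is invertible and continuous in $\eta$.*

*Proof.* In a cell above the core, the equations for its top three sites, taken downward, determine its three entries of $\zeta$ in turn. Cells below the core are treated symmetrically.

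In the core, the heavy sites determine the two outer entries and the lower light site determines the middle one. With $R_a=R(a_q/b_q)$ and $R_c=R(c_q/b_q)$, the remaining row is
$$
(A\zeta-\chi)_{i^*}=\frac{R_a-R_c+(1+R_a)e_{i^*-1}-R_ae_{i^*-2}+R_ce_{i^*+1}}{1+R_c}.
$$
Since $R'>0$, the difference $R_a-R_c$ equals $B_q(\eta)=e_{i^*}$ times a positive continuous function of $\eta$. So $T$ agrees with the identity outside row $i^*$, and its diagonal entry in that row is positive. □

**Definition 2.** *A move passes from a balanced column $\eta$ with core $q$ to a balanced column $\eta+t\chi$ with core $q'$, where $t\ne0$, $\chi$ is a split for $q$, and $B_{q'}(\chi)\ne0$. We call $t$ its slide.*

The mirror image $\bar\eta_i=-\eta_{-i}$ reverses the list of gaps. It takes moves to moves and changes the sign of the slide. For an integer $b\ge10$, put $a=2b+1$ and
$$
S(b)=(a-1,b,a+1\mid a,b,a\mid a+1,b,a-1\mid a+1,b,a-1).
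$$
This column is balanced with core 2. Let $S=S(10)$.

**Lemma 2.** *An odd number $M$ of moves leads from $S$ to $\bar S/2$.*

*Proof.* We postpone checking (3) to the end. Consider a column with core 2 and lower half $(a-p,b,a+p\mid a,b,a)$, where $p>0$. Raising the four light sites of this half by $p$ gives $(a,b,a\mid a+p,b,a-p)$, which is a move to core 1. Lowering them again is a move back to core 2.

Either move may also carry along all sites above one chosen gap of the upper half. Such a round trip changes that gap by $p$ or $-p$, and changes nothing else. For (4) it is enough that $a_3>a$ and $a_4>c_3$ hold before and after the trip.

Round trips therefore turn the upper half into any other that satisfies these two inequalities and has the same gaps modulo $p$. To do so, change each gap monotonically, making the changes that increase $a_3$ or $a_4$, or decrease $c_3$, before all others.

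Let $10\le b'\le20$ and $a'=2b'+1$. If $b'=20$, start from $2S$, for which $(a,b,p)=(42,20,2)$. Otherwise start from $S(b'+1)$, for which $(a,b,p)=(a'+2,b'+1,1)$. Use round trips to make the upper half
$$
(a'+3,b',a'-3\mid a'+1,b',a'-1).
$$
These gaps are even when $b'=20$, as required. Next lower the light sites of cells 2 and 3 by 3. This is a move to
$$
(a-p,b,a+p\mid a-3,b,a+3\mid a',b',a'\mid a'+1,b',a'-1),
$$
which is balanced with core 3. Its mirror image has the same lower half as $S(b')$. Mirrored round trips with $p=1$ thus lead to $\overline{S(b')}$. The number of moves used is odd.

Throughout, the outer gaps lie in $[a'-3,a'+5]$ and the middle gaps equal $b'$ or $b'+1$. Since $8<b'$ and $b'+1<a'-3$, condition (3) holds.

Applying this procedure eleven times, mirrored on alternate occasions, gives
$$
2S\to\overline{S(20)}\to S(19)\to\cdots\to\overline{S(10)}.
$$
The total number of moves is odd. Dividing by 2 completes the proof. □

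Following these moves by their mirror images at half the scale, we pass from $S$ to $S/4$ in $2M$ moves. The slides have the form
$$
t_1,\dots,t_M,\ -t_1/2,\dots,-t_M/2. \tag{6}
$$

## 5. A Schedule for Two Columns

Consider two columns $\eta_j^+$ and $\eta_j^-$. At step $j$ they exchange the sites selected by a common split $\chi_j$, with slides $t_j^\pm$:
$$
\eta_{j+1,i}^\pm=
\begin{cases}\eta_{j,i}^\pm,&\chi_{j,i}=0,\\ \eta_{j,i}^\mp+t_j^\pm,&\chi_{j,i}=1.\end{cases} \tag{7}
$$
Put $\bar t_j=(t_j^++t_j^-)/2$ and $\tau_j=(t_j^+-t_j^-)/4$. Starting from $\Lambda_1=1/2$, define
$$
4\Lambda_j\Lambda_{j+1}=\bar t_j,\qquad
I_j=-\sum_{l\ge j}\frac{\tau_{l+1}-\tau_l}{2\Lambda_{l+1}}. \tag{8}
$$
Up to factors bounded away from zero and infinity, $\Lambda_j$ will be the signed separation of the columns and $I_j$ their speed.

The schedule consists of stages $r=1,2,\dots$. Set $\ell_j=\ell=2^{-r}$ for all steps $j$ of stage $r$. The stage begins with both columns equal to $\ell^2S$, and it has two parts.

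*Braking.* First come $\lceil2^{r/(1+\alpha)}\rceil$ blocks of two steps. In these, $\chi$ selects the light sites of cells 1 and 2. It is a split for both cores 1 and 2, and $B_1(\chi)=B_2(\chi)=2$. For a block beginning at $j$, let $\sigma$ be the sign of $-\Lambda_j$, and take
$$
(t_j^\sigma,t_j^{-\sigma})=(\ell^2,0),\qquad (t_{j+1}^\sigma,t_{j+1}^{-\sigma})=(0,-\ell^2).
$$
The first step turns column $\sigma$ into $\ell^2(S+\chi)$, which is balanced with core 1. The second restores both columns to $\ell^2S$. We have
$$
\bar t_{j+1}=-\bar t_j=-\ell^2/2,\qquad \Lambda_{j+2}=-\Lambda_j,\qquad \tau_j=\tau_{j+1}=\sigma\ell^2/4. \tag{9}
$$

*Shrinking.* Both columns then perform the moves (6), scaled by $\ell^2$. Here $t_j^+=t_j^-$, so $\tau_j=0$. Since $M$ is odd, the first $M$ steps act on $\Lambda$ by a map $\Lambda\mapsto c_0/\Lambda$, where $c_0$ is homogeneous of degree one in the slides. By (6), the last $M$ steps act by $\Lambda\mapsto-c_0/(2\Lambda)$. Together they multiply $\Lambda$ by $-1/2$.

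It follows that $|\Lambda_j|=\ell_j$ at the beginning of each block, and $|\Lambda_j|\asymp\ell_j$ for all $j$. In stage $r$ we have $j\asymp2^{r/(1+\alpha)}$. Writing $\nu_j=j^{-\alpha}$, we obtain
$$
\ell_j\asymp j^{-1-\alpha}=O(\nu_j^2),\qquad \sum_{l\ge j}\ell_l\asymp\nu_j. \tag{10}
$$
Summation by parts in (8) gives
$$
I_j=\frac{\tau_j}{2\Lambda_j}+\sum_{l\ge j}\frac{\tau_l}{2}\Big(\frac1{\Lambda_{l+1}}-\frac1{\Lambda_l}\Big).
$$
By (9), a block beginning at $l$ contributes $\ell_l/4$ to this sum. Shrinking steps contribute nothing. The first term and any incomplete block contribute $O(\ell_j)$. Hence
$$
I_j\asymp\nu_j\quad\text{for all sufficiently large }j. \tag{11}
$$
These speeds are square summable, as (2) requires, but their sum is infinite.

## 6. Discussion

For the nearest output algorithm for curves, with $\kappa\ge3$ and a profile satisfying (K), the guarantees of [4] cannot be extended to convergence of the outputs on all data sets. Nor can square summability of the steps be replaced by summability of any smaller power. A convergence theorem for this algorithm must therefore restrict the data or change the update.

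The fixed point argument below does not give explicit coordinates for the data, and it does not show that the behavior survives perturbation. Whether the outputs converge for almost every data set remains open, as does the case $\kappa=2$.

## Appendix

*Proof of Proposition 2.* We construct a trial trajectory that depends on infinitely many parameters, one for each equation an exact trajectory must satisfy. After normalization, the error in each equation will equal its parameter plus a small term. A fixed point theorem then makes all errors vanish together.

By scaling we may take $h=1$. We work in a plane of $\mathbb R^D$ and write $f=\hat f/c$. Let $\boldsymbol a(\theta)=(\cos\theta,\sin\theta)$ and $\boldsymbol n(\theta)=(-\sin\theta,\cos\theta)$. An output in this plane whose axis has angle $\theta$ is updated by
$$
\boldsymbol y\mapsto\boldsymbol y+\boldsymbol n(\theta)\boldsymbol n(\theta)^T\boldsymbol m(\boldsymbol y). \tag{12}
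$$

**Step 1. The data.** Two columns carry $N=10\kappa+6$ points. Let $\rho=1/(4N^2)$ and $\boldsymbol y^*=(0,1)$. The data consist of:

- points $\boldsymbol u_1,\dots,\boldsymbol u_N$, where $\boldsymbol u_l$ is a parameter in the closed disc of radius $\rho_1\le\rho/10$ about $\boldsymbol u_l^0=(l\rho,1)$;
- for each $l$, a fixed set of $\kappa-1$ distinct points on the segment $\{l\rho\}\times[1-\rho/2,1-\rho/4]$, which lies in the open unit disc;
- $n-\kappa N$ fixed distinct points within distance $1/n$ of the origin.

The initial neighborhood of $\boldsymbol u_l$ consists of itself and the $l$th fixed set. For small $\rho_1$ its axis is unique and is spanned by a smooth unit vector $\boldsymbol a_l(\boldsymbol u_l)$. If $\boldsymbol m(\boldsymbol y)$ were $-\boldsymbol y$, the first update would be
$$
\Psi_l(\boldsymbol u)=\boldsymbol a_l(\boldsymbol u)\boldsymbol a_l(\boldsymbol u)^T\boldsymbol u,\qquad \Psi_l(\boldsymbol u_l^0)=\boldsymbol y^*.
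$$
A vertical displacement of $\boldsymbol u_l^0$ leaves the axis fixed and moves $\Psi_l$ vertically at unit rate. A horizontal displacement turns the axis at a nonzero rate, because $\boldsymbol u_l^0$ lies above the centroid of its neighborhood. So the Jacobian $\boldsymbol J_l$ of $\Psi_l$ at $\boldsymbol u_l^0$ is invertible. Fix $\rho_1$ so small that on each disc
$$
\|\boldsymbol J_l^{-1}(\Psi_l(\boldsymbol u)-\boldsymbol y^*)-(\boldsymbol u-\boldsymbol u_l^0)\|\le\rho_1/3. \tag{13}
$$

Let $\mathcal A$ be a thin closed annulus about the unit circle, with all the fixed data strictly inside its inner boundary. As $n\to\infty$, we have $f\to k(\|\boldsymbol y\|^2)$ and $\boldsymbol m\to-\boldsymbol y$ with all derivatives, uniformly on compact sets and in the $\boldsymbol u_l$.

For large $n$ we can thus use coordinates $(x,z)$ on $\mathcal A$. The *height* $z$ is the value of $f$. The *abscissa* $x$ is the polar angle, lifted to $\mathbb R$, at which the gradient line through the point meets the unit circle. Fix $n$ so large that, for all choices of the $\boldsymbol u_l$:

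(A1) The level curve through $\boldsymbol y^*$ is a smooth closed curve encircling the origin in the interior of $\mathcal A$.

(A2) On $\mathcal A$, we have $\boldsymbol m\neq\boldsymbol0$, the angle of $\boldsymbol m$ has $x$-derivative at least $1/2$, and the Jacobian of $\boldsymbol m$ satisfies $\|\boldsymbol m'+\boldsymbol I\|\le1/10$.

(A3) The values of $f$ at the fixed data exceed $\max_{\mathcal A}f$ by a positive constant.

(A4) The true first update of $\boldsymbol u_l$ is within $\rho_1/(3\|\boldsymbol J_l^{-1}\|)$ of $\Psi_l(\boldsymbol u_l)$.

By (2), (A3) and the Lipschitz continuity of $f$, the outputs started at the fixed data stay a fixed positive distance from $\mathcal A$, however ties are resolved. They will have no influence on the travelers after the first iteration.

**Step 2. The update in coordinates.** When $\theta$ is the angle of $\boldsymbol m(\boldsymbol y)$, the step (12) is zero. Its derivative in $\theta$ is then $-\|\boldsymbol m\|\boldsymbol n(\theta)$, which is tangent to the level curve. We can therefore parametrize the nearby steps by the increment $s$ of the abscissa. This gives smooth functions $\Theta$ and $F$ such that the axis angle $\Theta(x,z,s)$ produces the update
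$$
(x,z)\mapsto(x+s,\ z+F(x,z,s)).
$$
Here $\Theta(x,z,0)$ is the angle of $\boldsymbol m$, and $\Theta_s\ne0$. Also
$$
F=\lambda(x,z)s^2+O(s^3),
$$
where $\lambda>0$ by (2). For small $s$, define
$$
P=\frac{F_s-F_x}{1+F_z},\qquad C=\frac{F_{ss}-F_{xs}-PF_{zs}}2,\qquad \gamma=\sqrt C\exp\Big(-\frac{sC_x}{4C}\Big).
$$
Then $P=2\lambda s+O(s^2)$, $C=\lambda+O(s)$ and $\gamma=\sqrt\lambda+O(s)$. By compactness and periodicity, all bounds are uniform in $x$, $z$ and the $\boldsymbol u_l$.

**Step 3. The perturbed schedule.** Let $j_0$ be the first step of a late stage $r_0$. Time $j_0$ will correspond to iteration 2 of the algorithm. Put $\delta_j=j^{-\alpha-1/2}$. Since $\alpha>1/2$,
$$
\sum_j\delta_j<\infty,\qquad \nu_j^2=o(\delta_j),\qquad \nu_j\delta_j=o(\ell_j). \tag{14}
$$
For each $j\ge j_0$ introduce parameters $d_j^\pm,e_j^\pm\in\mathbb R^{13}$ and $w_j,w_j'\in\mathbb R$, with $d_{j,0}^\pm=0$ and all entries in $[-\delta_j,\delta_j]$. Together with the $\boldsymbol u_l$ they range over a convex set $\mathcal K$, which is compact in the product topology.

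From now on, implied constants do not depend on $j$, $j_0$ or the point of $\mathcal K$. The notation $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $j\ge j_0$ and on $\mathcal K$. We freely use $\ell_j=O(\nu_j^2)$ from (10).

Keep the splits and cores of Section 5, and mark its other quantities with a superscript $\circ$. Add $\ell_j^2d_{j,i}^\pm$ to the right side of (7), and require that each column, with its scheduled core $q$, satisfy
$$
B_q(\eta_j^\pm)=\ell_j^2e_{j,i^*}^\pm. \tag{15}
$$
Condition (15) at time $j+1$ determines $t_j^\pm$, because $B_{q'}(\chi_j)\ne0$ for the new core $q'$. We thus obtain a linear recursion for the pair of columns. We claim that it has a solution, continuous on $\mathcal K$, with
$$
\eta_j^\pm-\eta_j^{\circ\pm}=O(\mu^r\ell_j^2),\qquad t_j^\pm-t_j^{\circ\pm}=O(\mu^r\ell_j^2) \tag{16}
$$
in stage $r$, for some fixed $\mu<1$.

In a braking block the exchanged sites return to their original column. Applying (15) at both ends of the block gives, whatever the initial columns satisfying (15),
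$$
t_j^\mp+t_{j+1}^\pm=O(\ell_j^2\delta_j),\qquad \eta_{j+2}^\pm-\eta_j^\pm=O(\ell_j^2\delta_j). \tag{17}
$$
Both expressions are linear functions of the parameters alone.

Let $U$ be the linear space of pairs with $\eta_0^\pm=B_2(\eta^\pm)=0$. Let $s_r$ be the orthogonal projection onto $U$ of $4^r(\eta^+,\eta^-)-(S,S)$ at the beginning of stage $r$. Together with (15), it determines the two columns.

With zero parameters, the blocks act on $U$ as the identity, and the shrinking steps act by a linear map that is the same in every stage. Hence
$$
s_{r+1}=Qs_r+s_r',
$$
where $Q$ is fixed and $s_r'$ is linear in finitely many parameters. By (17), $\|s_r'\|$ is at most a constant times the sum of $\delta_j$ over stage $r$. That sum is $O(\mu_0^r)$, where $\mu_0=2^{-(\alpha-1/2)/(1+\alpha)}<1$.

Choose $\mu\in(\mu_0,1)$ different from the moduli of the eigenvalues of $Q$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\mu$. The standard Lyapunov–Perron formula
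$$
s_r=\sum_{l=r_0}^{r-1}Q^{r-1-l}\Pi_-s_l'-\sum_{l\ge r}Q^{r-1-l}\Pi_+s_l'
$$
defines a solution with $s_r=O(\mu^r)$. Negative powers of $Q$ are taken on the range of $\Pi_+$, and the series converges uniformly on $\mathcal K$. Together with (17), this proves (16).

The normalized columns $\eta_j^{\circ\pm}/\ell_j^2$ take finitely many values. For large $j_0$, the normalized perturbed columns therefore satisfy (3) and (4) with uniform margins.

Define $\bar t_j$ and $\tau_j$ from the perturbed slides. Set $\Lambda_{j_0}=\Lambda_{j_0}^\circ$ and $4\Lambda_j\Lambda_{j+1}=\bar t_j$, so that $\Lambda_{j+2}/\Lambda_j=\bar t_{j+1}/\bar t_j$. By (17), a block multiplies $\Lambda_j/\Lambda_j^\circ$ by $1+O(\delta_j)$. By (16), the shrinking part of stage $r$ multiplies it by $1+O(\mu^r)$. These errors have total $o(1)$. Thus $\Lambda_j/\Lambda_j^\circ=1+o(1)$ when $j-j_0$ is even, and then for all $j$ by (16).

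Finally, put
$$
I_j=-\sum_{l\ge j}\Big(\frac{\tau_{l+1}-\tau_l}{2\Lambda_{l+1}}+\nu_lw_l\Big). \tag{18}
$$
Each term is $O(\ell_l)$ and differs from the corresponding term of (8) by $o(\ell_l)$. By (10) and (11),
$$
I_j\asymp\nu_j,\qquad I_{j+1}-I_j=O(\ell_j).
$$

**Step 4. Trial positions of the sites.** Let $(X_{j_0},Z_{j_0})$ be coordinates of $\boldsymbol y^*$. A subscript $j$ on $F,P,C,\gamma,\lambda$ means evaluation at $(X_j,Z_j,v_j)$. Recursively, let $v_j$ be the small solution of $P_j=2\sqrt{\lambda_j}\,I_j$, and set
$$
X_{j+1}=X_j+v_j,\qquad Z_{j+1}=Z_j+F_j+\ell_jw_j'.
$$
Then $v_j\asymp\nu_j$ and $Z_{j+1}-Z_j=O(\nu_j^2)$. Since $\sum_{j\ge j_0}\nu_j^2=o(1)$, condition (A1) shows that the recursion stays in the interior of $\mathcal A$. Also, $v_j$ is a smooth function of $(X_j,Z_j,I_j)$ that vanishes when $I_j=0$, so
$$
v_{j+1}-v_j=O(\nu_j^2). \tag{19}
$$
Define
$$
L_j=\Lambda_j/\gamma_j,\qquad W_j=P_jL_j-\tau_j.
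$$
Thus $|L_j|\asymp\ell_j$ and $W_j=O(\ell_j\nu_j)$.

We record two estimates. Here and below, derivatives of $F$ written without arguments are evaluated at $(X_j,Z_j,v_j)$. First, by (19), the terms of first order in $v_j$ cancel in $\log\gamma_j+\log\gamma_{j+1}-\log C_j$. Hence
$$
4C_jL_jL_{j+1}=\bar t_j\,(1+O(\nu_j^2)). \tag{20}
$$
Second,
$$
F_s=P_j+\lambda_xv_j^2+O(\nu_j^3)=P_j\sqrt{\lambda_{j+1}/\lambda_j}+O(\nu_j^3)=2\sqrt{\lambda_{j+1}}\,I_j+O(\nu_j^3).
$$
Using (18) and $\Lambda_{j+1}=\sqrt{\lambda_{j+1}}L_{j+1}(1+O(\nu_j))$, we obtain
$$
P_{j+1}-F_s=\frac{\tau_{j+1}-\tau_j}{L_{j+1}}+2\sqrt{\lambda_{j+1}}\,\nu_jw_j+O(\nu_j^3). \tag{21}
$$

Place site 0 of column $\sigma\in\{+,-\}$ at $(X_j+\sigma L_j,Z_j+\sigma W_j)$. Put
$$
\theta_j^\sigma=\Theta\big(X_j+\sigma L_j,\ Z_j+\sigma W_j,\ v_j+\sigma(L_{j+1}-L_j)\big),\qquad
\beta_j^\sigma=-2\sigma L_{j+1}\Theta_s(X_j,Z_j,v_j),
$$
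so that $|\beta_j^\sigma|\asymp\ell_j$. By (15), Lemma 1 applies to $\eta_j^\sigma/\ell_j^2$, $\chi_j$ and $e_j^\sigma$. It gives a bounded vector $\zeta_j^\sigma$. Place the remaining sites at heights $Z_j+\sigma W_j+\eta_{j,i}^\sigma$ on the polygonal path through site 0 whose segments have the angles $\theta_j^\sigma+\beta_j^\sigma\zeta_{j,l}^\sigma$, $1\le l\le12$.

These directions are within $O(\nu_j)$ of the gradient. The heights therefore determine the sites locally and continuously, and the segments have lengths of order $\ell_j^2$. The abscissa varies by $O(\ell_j^2\nu_j)$ along the path. The derivative of $f$ along the path is constant up to a factor $1+O(\ell_j)$, so the lengths are proportional to the gaps up to such a factor.

The *destination* of site $i$ of column $\sigma$ is site $i$ of column $\sigma'$ at time $j+1$. Here $\sigma'=\sigma$ if $\chi_{j,i}=0$, and $\sigma'=-\sigma$ otherwise. If the site is at $(x,z)$, the abscissa of its destination is $x+s$, where
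$$
s=v_j+\sigma'L_{j+1}-\sigma L_j+O(\ell_j^2\nu_j). \tag{22}
$$
We call $\vartheta_{j,i}^\sigma=\Theta(x,z,s)$ its *required angle*. By Taylor's formula,
$$
\vartheta_{j,i}^\sigma=\theta_j^\sigma+\beta_j^\sigma\chi_{j,i}+O(\ell_j^2). \tag{23}
$$

**Step 5. Trial positions of the travelers.** Put one traveler at each light site. Near each heavy site we must put $\kappa-1$ distinct travelers.

Follow a heavy site through its successive destinations $\boldsymbol p_j$, with required angles $\vartheta_j$. Write $\boldsymbol a_j=\boldsymbol a(\vartheta_j)$ and $\boldsymbol n_j=\boldsymbol n(\vartheta_j)$. Since $\vartheta_j=\Theta(X_j,Z_j,v_j)+O(\ell_j)$, conditions (A2) and (19) give
$$
\Delta_j:=\vartheta_{j+1}-\vartheta_j\asymp\nu_j.
$$
We seek travelers $\boldsymbol p_j+\boldsymbol o_j$ whose offsets satisfy
$$
\boldsymbol o_{j+1}=\boldsymbol o_j+\boldsymbol n_j\boldsymbol n_j^T\big(\boldsymbol m(\boldsymbol p_j+\boldsymbol o_j)-\boldsymbol m(\boldsymbol p_j)\big). \tag{24}
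$$
Write $\boldsymbol o_j=\xi_j\boldsymbol n_j+\omega_j\boldsymbol a_j$ and $\tilde\xi_j=\boldsymbol n_j^T(\boldsymbol o_j+\boldsymbol m(\boldsymbol p_j+\boldsymbol o_j)-\boldsymbol m(\boldsymbol p_j))$. Taking inner products with $\boldsymbol n_{j+1}$ and $\boldsymbol a_j$ shows that (24) is equivalent to
$$
\xi_{j+1}=\tilde\xi_j\cos\Delta_j-\omega_j\sin\Delta_j,\qquad
\omega_j=\omega_{j+1}\cos\Delta_j-\xi_{j+1}\sin\Delta_j. \tag{25}
$$

Prescribe $\xi_{j_0}\in[-\ell_{j_0}^4,\ell_{j_0}^4]$, and use the norm $\sup_j2^{j-j_0}\max(|\xi_j|,|\omega_j|)$. By (A2), for large $j_0$ the right sides of (25) map the ball of radius $\ell_{j_0}^4$ into itself with Lipschitz constant at most $3/4$. There is thus a unique solution in this ball, and $\|\boldsymbol o_j\|=O(\ell_j^4)$ by (10). The ball is compact in the product topology and the equations are continuous, so uniqueness implies that the solution is continuous on $\mathcal K$. We use the solutions for $\kappa-1$ fixed distinct values of $\xi_{j_0}$.

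We next show that these travelers remain distinct and cause no ties. Let $(\xi_j,\omega_j)$ now denote the difference of two of the solutions. It satisfies (25) with $\tilde\xi_j=b_j\xi_j+b_j'\omega_j$, where $|b_j|,|b_j'|\le1/10$. For a unit vector $\boldsymbol n$ orthogonal to $\boldsymbol m(\boldsymbol y)$,
$$
1+\boldsymbol n^T\boldsymbol m'(\boldsymbol y)\boldsymbol n=
\frac{2\sum_ik''(\|\boldsymbol y-\boldsymbol x_i\|^2)\big(\boldsymbol n^T(\boldsymbol y-\boldsymbol x_i)\big)^2}{-\sum_ik'(\|\boldsymbol y-\boldsymbol x_i\|^2)}>0,
$$
because the data are not collinear. By compactness, $b_j\ge b_*$ for a constant $b_*>0$ when $j_0$ is large. Each step acts invertibly on the difference, which therefore never vanishes.

If $|\omega_j|\ge|\xi_j|$, then $|\omega_{j+1}|\ge0.9|\omega_j|\ge|\xi_{j+1}|$. Iterating would contradict decay at rate $2^{-j}$. We can thus define $\psi_j\in(-\pi/4,\pi/4)$ by $\tan\psi_j=-\omega_j/\xi_j$. The difference is parallel to $\boldsymbol n(\vartheta_j+\psi_j)$, and (25) gives
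$$
\tan\psi_j=\frac{b_jg_j}{1+b_j'g_j},\qquad g_j=\tan(\psi_{j+1}+\Delta_j)\in[-2,2].
$$
If $\psi_j<0$, then $\tan\psi_{j+1}<g_j\le8\tan\psi_j$, and iterating contradicts $|\psi_l|<\pi/4$. Hence all $\psi_j$ are nonnegative. The same formula now gives $\tan\psi_j\ge b_*\Delta_j/1.2$.

The line through the two travelers therefore departs from $\boldsymbol n_j$ by an angle of order at least $\nu_j$. The line from an adjacent light site to their midpoint departs from $\boldsymbol a_j$ by $O(\ell_j)=o(\nu_j)$. These lines are not perpendicular, so the light site is not equidistant from the two travelers.

The two columns have diameters $O(\ell_j^2)$ and lie at distance of order $\ell_j$ from each other. Each traveler consequently has a unique neighborhood, of the form described in Section 4. Since there are no ties, its membership is locally constant on $\mathcal K$. Its axis is unique and continuous on $\mathcal K$, and all travelers at one heavy site share it.

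**Step 6. The errors.** There are three kinds of error.

*Angles.* The angle error at a site is the angle of the actual axis minus the required angle. Apply (5) with $\varphi=\beta_j^\sigma\zeta_j^\sigma$. The relative errors $O(\ell_j)$ in the segment lengths change the result by $O(\ell_j^2)$. So do the offsets, which are $O(\ell_j^4)$ in neighborhoods of diameter of order $\ell_j^2$. By (23) and Lemma 1, the vector of angle errors in column $\sigma$ is
$$
\beta_j^\sigma(A\zeta_j^\sigma-\chi_j)+O(\ell_j^2)
=\beta_j^\sigma\,T(\eta_j^\sigma/\ell_j^2)\,\big[e_j^\sigma+O(\nu_j^2)\big]. \tag{26}
$$

*Heights.* Updating a site with its required angle takes it to the abscissa of its destination, at height $z+F(x,z,s)$. Define
$$
H_{\sigma\sigma'}=Z_j+\sigma W_j+F(X_j+\sigma L_j,\ Z_j+\sigma W_j,\ v_j+\sigma'L_{j+1}-\sigma L_j).
$$
At the points in question, $F_x$ and $F_z$ are $O(\nu_j^2)$ and $F_s$ is $O(\nu_j)$. By (22), the height reached is therefore
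$$
H_{\sigma\sigma'}+\eta_{j,i}^\sigma+O(\ell_j^2\nu_j^2),
$$
with no remainder when $i=0$. Expansion about $(X_j,Z_j,v_j)$ gives
$$
\begin{aligned}
H_{\sigma\sigma'}={}&Z_j+F_j+K_j+\sigma\big[(1+F_z)W_j+(F_x-F_s)L_j\big]+\sigma'F_sL_{j+1}\\
&+\sigma\sigma'L_{j+1}\big[(F_{xs}-F_{ss})L_j+F_{zs}W_j\big]+O(\ell_j^3),
\end{aligned}
$$
where $K_j=O(\ell_j^2)$ does not depend on the signs. By the definition of $W_j$, the first bracket equals $-(1+F_z)\tau_j$ and the second equals $-2C_jL_j-F_{zs}\tau_j$. Using (20), we get
$$
H_{\sigma\sigma'}=Z_j+F_j+K_j-\sigma\tau_j+\sigma'F_sL_{j+1}-\tfrac12\sigma\sigma'\bar t_j+O(\ell_j^2\nu_j^2). \tag{27}
$$

Let $E_{j,i}^{\sigma'}$ be the trial height of site $i$ of column $\sigma'$ at time $j+1$, minus the height reached by the site sent there. By (27) and the definition of $Z_{j+1}$,
$$
\tfrac12(E_{j,0}^++E_{j,0}^-)=\ell_j\big[w_j'+O(\nu_j^2)\big]. \tag{28}
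$$
By (27) and (21),
$$
\begin{aligned}
\tfrac12(E_{j,0}^+-E_{j,0}^-)&=L_{j+1}(P_{j+1}-F_s)-(\tau_{j+1}-\tau_j)+O(\ell_j^2\nu_j^2)\\
&=2\sqrt{\lambda_{j+1}}\,L_{j+1}\nu_j\big[w_j+O(\nu_j^2)\big].
\end{aligned} \tag{29}
$$
Since $t_j^{\sigma'}=\bar t_j+2\sigma'\tau_j$, equation (27) also gives $H_{-\sigma',\sigma'}-H_{\sigma',\sigma'}=t_j^{\sigma'}+O(\ell_j^2\nu_j^2)$. Comparing this with the perturbed form of (7), we find for $i\ne0$ that
$$
E_{j,i}^{\sigma'}-E_{j,0}^{\sigma'}=\ell_j^2\big[d_{j,i}^{\sigma'}+O(\nu_j^2)\big]. \tag{30}
$$

*The first iteration.* Number the $N$ trial travelers at time $j_0$ in a fixed way. All lie within $o(1)$ of $\boldsymbol y^*$. By (13) and (A4), for large $j_0$ the first update of $\boldsymbol u_l$ minus the position of the $l$th trial traveler equals
$$
\boldsymbol J_l\big[\boldsymbol u_l-\boldsymbol u_l^0+\boldsymbol r_l\big],\qquad \|\boldsymbol r_l\|\le\rho_1. \tag{31}
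$$

**Step 7. The fixed point.** The factors in front of the square brackets in (26) and (28)–(31) are continuous and invertible. Each bracket is thus a continuous function on $\mathcal K$. Define a map on $\mathcal K$ by subtracting from each parameter the bracket in which it is displayed.

This map sends $\boldsymbol u_l$ to $\boldsymbol u_l^0-\boldsymbol r_l$, which lies in its disc. It sends every parameter with index $j$ to a quantity of size $O(\nu_j^2)$. By (14), this is at most $\delta_j$ once $j_0$ is large. So the map takes $\mathcal K$ into itself.

By Tychonoff's theorem [14], a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point of our map, all the errors vanish.

Run the algorithm on the data given by this fixed point. By (31), the outputs started at $\boldsymbol u_1,\dots,\boldsymbol u_N$ occupy the trial positions of time $j_0$ at iteration 2. Suppose they occupy those of time $j$. By Step 1, no other output enters their neighborhoods. The angle errors vanish, so the algorithm uses the required angles. The height errors vanish, so (12) takes each site to its destination, and by (24) the travelers near a heavy site follow it. By induction, iteration $j-j_0+2$ gives the trial positions of time $j$ for every $j\ge j_0$.

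The heights $Z_j$ converge to some $Z_\infty$, while $X_j\to\infty$ with increments $v_j\asymp j^{-\alpha}$ that tend to zero. Each traveler is within $O(\ell_j)$ of the point with coordinates $(X_j,Z_j)$. Its set of limit points is therefore the whole closed level curve $\Gamma=\{z=Z_\infty\}\subset\mathcal A$, which proves (i). Its steps have length of order $v_j$ by (22), and with (1) this proves (ii). Part (iii) was established in Steps 1 and 5. □

## References

[1] T. Hastie, W. Stuetzle, Principal curves, Journal of the American Statistical Association 84 (1989) 502–516.

[2] U. Ozertem, D. Erdogmus, Locally defined principal curves and surfaces, Journal of Machine Learning Research 12 (2011) 1249–1286.

[3] D. Comaniciu, P. Meer, Mean shift: A robust approach toward feature space analysis, IEEE Trans. on Pattern Analysis and Machine Intelligence 24 (2002) 603–619.

[4] Y. Aliyari Ghassabeh, T. Linder, G. Takahara, On some convergence properties of the subspace constrained mean shift, Pattern Recognition 46 (2013) 3140–3147.

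[5] W. Wang, M. A. Carreira-Perpiñán, Manifold blurring mean shift algorithms for manifold denoising, in: Proc. IEEE Conf. on Computer Vision and Pattern Recognition, pp. 1759–1766, 2010.

[6] R. Yamasaki, T. Tanaka, Properties of mean shift, IEEE Trans. on Pattern Analysis and Machine Intelligence 42 (2020) 2273–2286.

[7] R. Yamasaki, T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463.

[8] Y. Zhang, Y.-C. Chen, Linear convergence of the subspace constrained mean shift algorithm: From Euclidean to directional data, arXiv:2104.14977.

[9] W. Qiao, Stable density ridges: Consistency and convergence of subspace constrained mean shift, arXiv:2608.05112.

[10] W. Qiao, W. Polonik, Algorithms for ridge estimation with convergence guarantees, arXiv:2104.12314.

[11] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization 16 (2005) 531–547.

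[12] S. T. Dinh, K. Kurdyka, P. Orro, Gradient horizontal de fonctions polynomiales, Annales de l'Institut Fourier 59 (2009) 1999–2042.

[13] S. Yu. Pilyugin, Shadowing in Dynamical Systems, Lecture Notes in Mathematics 1706, Springer, 1999.

[14] A. Tychonoff, Ein Fixpunktsatz, Mathematische Annalen 111 (1935) 767–776.
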